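\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[authoryear]{natbib}
\usepackage{algorithm,algorithmic,enumitem}
\setenumerate[1]{label=(\roman*)}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tp}{^{\intercal}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\rms}{rms}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{A short proof of the high-probability \\ regret bound for CombEXP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of \citet{BP} that
\textsc{CombEXP} has regret \(O(T^{2/3})\) with high probability, on any
polytope and against adaptive adversaries. The parameters and the explicit
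constants are unchanged. The proof combines one convexity inequality with one
martingale, in place of three separate concentration lemmas. The explicit form
of the bound needs a proviso on the approximate projections in the first rounds,
which the original statement omits. We show that this form is false without the
proviso, and that the original projection routine always satisfies it.
\end{abstract}

\section{Introduction}

In the linear bandit problem a forecaster repeatedly picks an action \(x_t\)
from a finite set \(A\subseteq\R^n\). An adversary who has seen the earlier
actions picks a loss vector \(L_t\), and only the number \(L_t\tp x_t\) is
revealed. The forecaster is judged by the \emph{regret}
\[
  R_T(x)\coloneqq\sum_{t=1}^T L_t\tp(x_t-x)
\]
against the points \(x\) of the convex hull \(P\) of \(A\).

The algorithm \textsc{CombEXP} of \citet{Combes} stores a point of \(P\) rather
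than a distribution on \(A\). \citet[Theorem~3.1]{BP} extended it to all
polytopes, implemented it with a linear optimization oracle, and bounded its
regret by \(O(T^{2/3})\) with high probability. Their proof cuts the regret into
three sums, and each sum gets its own concentration lemma.

We leave the regret in one piece. The regret of a round is at most the drop of a
potential, plus a small drift, plus a martingale difference that is
\emph{affine} in \(x\). It therefore suffices to control one martingale at the
\(2n\) vertices of an \(\ell_1\)-ball. The triangle inequality bounds its
variance, and loses nothing in the leading constant because a single summand
dominates.

\subsection*{Related work}

The only earlier proof of the theorem that we know is that of \citet{BP}. We
take from it the potential, the elementary bounds on the loss estimator, and the
union bound over signed coordinate vectors. \citet{Sakaue} also use a three-part
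analysis, for a variant of \textsc{ComBand}.

The update rule is an instance of what \citet{Fang} call dual-stabilized mirror
descent, and our treatment of large steps in Section~\ref{sec:early} follows
their argument. The estimation errors for the action and for the comparator are
also treated together by \citet{Lee}. Here the martingale includes the
second-order term of mirror descent as well. The concentration inequality is due
to \citet{Freedman}, and the Frank--Wolfe estimates are standard
\citep{Jaggi,LJ}. \citet{SSKM} showed, for another notion of error, that inexact
entropic mirror descent can have linear regret.

Other algorithms achieve regret \(\tilde O(\sqrt T)\) with high probability
\citep{Bartlett}, even in polynomial time \citep{Lee,ZL}. \citet{Wei} obtains
this rate for pseudo-regret with a perturbed leader and a linear optimization
oracle. These results do not bound the regret of \textsc{CombEXP}.

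\subsection*{Contribution}

\begin{enumerate}
\item \emph{A shorter proof.} Lemmas~\ref{lem:step} and~\ref{lem:martingale}
  replace Lemmas~3.3--3.6 and~A.1 of \citet{BP}. The Azuma--Hoeffding inequality
  and the explicit expansion of a variance are no longer needed. The analysis of
  the projection uses neither strong convexity nor the distance to the exact
  projection.
\item \emph{A necessary correction.} The original proof applies its Lemma~A.1,
  whose hypothesis \(\eta_t\hat L_{t,i}\ge-1\) can fail in the first rounds. As
  a result, the explicit bound is false for some projections that the pseudocode
  allows. We prove it under a condition met by exact projections and by the
  routine of \citet{BP}. The other two assertions of the theorem need no such
  condition.
\end{enumerate}

\subsection*{Outline}

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:main} states the
theorem and gives the main argument. Section~\ref{sec:early} supplies the case
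missed by the original proof, and the counterexample. The appendices prove the
standard facts that we use and count the oracle calls.

\section{Preliminaries}
\label{sec:prelim}

Losses satisfy \(|L_t\tp x|\le1\) on \(P\), so that \(R_T(x)\le2T\). Let \(B\)
and \(B_1\) be the maxima of \(\norm{x}_2\) and \(\norm{x}_1\) on \(P\). All
bounds in the theorem increase with \(B\) and \(B_1\), so upper estimates may be
substituted. The exploration distribution \(\mu\) on \(A\) satisfies
\(J\coloneqq\E_{x\sim\mu}[xx\tp]\succeq\lambda I\) with \(\lambda>0\). The shift
\(a\in\R^n\) is such that all points of \(a+P\) have positive coordinates. For
an accuracy \(\varepsilon\ge0\) and a failure probability \(0<\delta<1\), put
\[
  \rho\coloneqq\frac{B^2}{\lambda},\qquad
  \sigma\coloneqq\frac{\norm{a}_1+B_1}{\lambda},\qquad
  \kappa\coloneqq2+\frac{\varepsilon}{\sqrt\lambda},\qquad
  \Lambda\coloneqq\ln\frac{2n}{\delta}>\frac12.
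\]
Taking the trace of \(J\) gives \(n\lambda\le B^2\). Together with
\(B\le B_1\le\sqrt nB\), this yields
\begin{equation}\label{eq:rho}
  1\le n\le\rho,\qquad B_1/\sqrt\lambda\le\rho.
\end{equation}
The exploration rate is \(\gamma_t\coloneqq t^{-1/3}/2\). Comparison with
integrals shows
\begin{equation}\label{eq:sums}
  \sum_{t=1}^T\gamma_t\le\frac34T^{2/3},\qquad
  \sum_{t=1}^T\frac1{\gamma_t}\le\frac32T^{4/3}+2T^{1/3}
  \le\Bigl(\sqrt{3/2}\,T^{2/3}+1\Bigr)^2.
\end{equation}
For positive vectors let
\(\KL(z,y)\coloneqq\sum_i(z_i\ln(z_i/y_i)-z_i+y_i)\ge0\). Products, quotients,
powers, exponentials and logarithms of vectors are taken coordinatewise. From
here on, \(O(\cdot)\) hides absolute constants only.

\section{The regret bound for CombEXP}
\label{sec:main}

Algorithm~\ref{alg} is Algorithm~1 of \citet{BP}, with the update written in the
shifted coordinates \(w_t\coloneqq a+\hat x_t\).

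\begin{algorithm}[ht]
\caption{\textsc{CombEXP}}\label{alg}
\begin{algorithmic}[1]
\STATE Start from any \(\hat x_1\in P\).
\FOR{\(t=1,2,\dots\)}
\STATE\label{line:dist} Choose a distribution \(p_t\) on \(A\) whose mean
  \(\tilde x_t\) satisfies
  \(\norm{\tilde x_t-\hat x_t}_2\le\gamma_t\varepsilon\).
\STATE Play \(x_t\sim q_t\coloneqq(1-\gamma_t)p_t+\gamma_t\mu\) and receive
  \(\ell_t\coloneqq L_t\tp x_t\).
\STATE \(\hat L_t\leftarrow\ell_tC_t^{-1}x_t\), where
  \(C_t\coloneqq\E_{x\sim q_t}[xx\tp]\).
\STATE \(y_{t+1}\leftarrow w_1^{1-r}\bigl(w_te^{-\eta_t\hat L_t}\bigr)^{r}\),
  where \(r\coloneqq\eta_{t+1}/\eta_t\).
\STATE\label{line:proj} Choose \(w_{t+1}\in a+P\) with
  \(\KL(z,w_{t+1})\le\KL(z,y_{t+1})+\gamma_t\eta_{t+1}\) for all \(z\in a+P\).
\ENDFOR
\end{algorithmic}
\end{algorithm}

The learning rate is \(\eta_t\coloneqq\min\{\gamma_t^2,\gamma_t\lambda\}\). Call
round \(t\) \emph{early} if \(\eta_tB>\gamma_t\lambda\), that is, if \(B>1\) and
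\(t<(B/(2\lambda))^3\). Let \(\tau\) be the number of early rounds. Call the
projection in Line~\ref{line:proj} \emph{Pythagorean} if it satisfies the
stronger inequality
\begin{equation}\label{eq:pyth}
  \KL(z,w_{t+1})+\KL(w_{t+1},y_{t+1})\le\KL(z,y_{t+1})+\gamma_t\eta_{t+1}
  \qquad\text{for all }z\in a+P.
\end{equation}
Exact projections are Pythagorean, and so are those computed by the Frank--Wolfe
routine of \citet[Algorithm~4]{BP}; see Appendix~\ref{sec:FW}.

\begin{theorem}[{\citealp[Theorem~3.1]{BP}}, corrected]\label{thm:main}
Run Algorithm~\ref{alg} with the above \(\gamma_t\) and \(\eta_t\) against an
adaptive adversary, and let \(T\ge1\). If the projections in the early rounds
are Pythagorean, then with probability at least \(1-\delta\) all \(x\in P\)
satisfy
\begin{multline}\label{eq:main}
  R_T(x)\le\Biggl(\frac{4\KL(a+x,a+\hat x_1)}{\min\{1,2\lambda T^{1/3}\}}
  +B_1\sqrt{\frac3\lambda\ln\frac{n+2}\delta}\\
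  +\frac34\Bigl((e-2)\sigma+2+\frac{B(B+\varepsilon)}\lambda\Bigr)\Biggr)T^{2/3}
  +O\bigl(M\sqrt T\bigr)\ln\frac{2n+2}\delta,
\end{multline}
where
\(M\coloneqq\max\{1,\ \rho\max\{\sigma,\varepsilon\},\
B_1\max\{1,B\}/\lambda,\ (B+\varepsilon)/\sqrt\lambda\}\).

If \(a+P\subseteq[\alpha,\beta]^n\) with \(0<\alpha<\beta\), then the following
hold without the assumption on early rounds.
\begin{enumerate}
\item \emph{Regret bound.} We have \(\KL(a+x,a+\hat x_1)\le4B^2/\alpha\) on
  \(P\), and with probability at least \(1-\delta\) all \(x\in P\) satisfy
  \[
    R_T(x)\le O\Bigl(\frac{B^2}\alpha
    +\frac{B_1+(B+\varepsilon)^2+\norm{a}_1}{\lambda}\ln\frac{2n+2}\delta\Bigr)
    T^{2/3}.
  \]
\item \emph{Complexity.} The Frank--Wolfe routine implements
  Lines~\ref{line:dist} and~\ref{line:proj} with \(\varepsilon=0\) using
  \(O\bigl(B^4\beta/(\alpha^3\min\{1,\lambda^2\})\bigr)T^3\) linear
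  optimizations over \(P\) in total. If projections are computed by other means
  and \(\varepsilon>0\), then Line~\ref{line:dist} takes
  \(O(B^2/\varepsilon^2)T^{5/3}\) linear optimizations in total with the
  decomposition of \citet{MLVW}.
\end{enumerate}
\end{theorem}

Part~(i) is slightly stronger than the original, which has
\(\min\{\lambda,\sqrt\lambda\}\) in the denominator. Part~(ii) keeps two tacit
conventions of the original: \(\hat x_1\) is given as a convex combination of
vertices, and the rounding of iteration counts (at most one call per round) is
ignored.

\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

Fix \(T\). The update at the end of round \(T\) does not affect \(R_T\), so in
the analysis we perform it with \(\eta_{T+1}\coloneqq\eta_T\) and an exact
projection. The potential
\[
  \Phi_t(x)\coloneqq\frac{\KL(a+x,w_t)-\KL(a+x,w_1)}{\eta_t}
\]
then satisfies \(\Phi_1(x)=0\) and \(-\Phi_{T+1}(x)\le\KL(a+x,w_1)/\eta_T\).

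Let \(\E_t\) be the expectation given everything that precedes the draw of
\(x_t\), including \(L_t\) and \(p_t\). Write
\(\rms_t(X)\coloneqq(\E_tX^2)^{1/2}\) for the conditional \(L^2\)-norm.

\begin{lemma}[The estimator]\label{lem:basic}
We have \(\E_t\hat L_t=L_t\) and \(\norm{\hat L_t}_2\le B/(\gamma_t\lambda)\).
For every vector \(v\) fixed before the draw of \(x_t\),
\[
  \rms_t(\hat L_t\tp v)\le\frac{\norm{v}_2}{\sqrt{\gamma_t\lambda}},\qquad
  \rms_t(\hat L_t\tp\hat x_t)\le\kappa,\qquad
  \E_t\ell_t\le L_t\tp\hat x_t+\kappa\gamma_t.
\]
\end{lemma}
\begin{proof}
Since \(\E_t[x_tx_t\tp]=C_t\) and \(|\ell_t|\le1\), we have
\(\E_t\hat L_t=L_t\) and \(\E_t(\hat L_t\tp v)^2\le v\tp C_t^{-1}v\). The bounds
on \(\hat L_t\) and \(\hat L_t\tp v\) follow from
\(C_t\succeq\gamma_t\lambda I\). We also have
\(C_t\succeq\frac12\tilde x_t\tilde x_t\tp\), whence
\(\tilde x_t\tp C_t^{-1}\tilde x_t\le2\). Writing
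\(\hat x_t=\tilde x_t+(\hat x_t-\tilde x_t)\) gives
\(\rms_t(\hat L_t\tp\hat x_t)\le\sqrt2+\varepsilon/\sqrt\lambda\). Finally,
\(\lambda\norm{L_t}_2^2\le L_t\tp JL_t\le1\), so
\(\E_t\ell_t\le L_t\tp\tilde x_t+2\gamma_t\le L_t\tp\hat x_t+\kappa\gamma_t\).
\end{proof}

The second-order term of the update is
\(Q_t\coloneqq(e-2)\eta_t\sum_iw_{t,i}\hat L_{t,i}^2\). As
\(\eta_t\le\gamma_t^2\) and \(\sum_iw_{t,i}\le\lambda\sigma\),
Lemma~\ref{lem:basic} gives
\begin{equation}\label{eq:Q}
  0\le Q_t\le\sigma\rho,\qquad\E_tQ_t\le(e-2)\sigma\gamma_t.
\end{equation}

\begin{lemma}[One step]\label{lem:step}
If \(\eta_t\norm{\hat L_t}_2\le1\), in particular if round \(t\) is not early,
then
\begin{equation}\label{eq:step}
  \Phi_{t+1}(x)-\Phi_t(x)\le\gamma_t+\hat L_t\tp(x-\hat x_t)+Q_t
  \qquad\text{for all }x\in P.
\end{equation}
\end{lemma}
\begin{proof}
Let \(z=a+x\) and \(u=w_te^{-\eta_t\hat L_t}\). The function \(\KL(z,y)\) is
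convex in \(\ln y\), so
\(\KL(z,y_{t+1})\le(1-r)\KL(z,w_1)+r\KL(z,u)\). Combined with
Line~\ref{line:proj}, this gives
\[
  \Phi_{t+1}(x)-\gamma_t\le\frac{\KL(z,u)-\KL(z,w_1)}{\eta_t}
  =\Phi_t(x)+\hat L_t\tp z
  +\sum_iw_{t,i}\frac{e^{-\eta_t\hat L_{t,i}}-1}{\eta_t}.
\]
Now use \(e^\xi-1\le\xi+(e-2)\xi^2\) for \(\xi\le1\), and
\(z-w_t=x-\hat x_t\).
\end{proof}

The next lemma is the only place where concentration enters. It does not use the
formula for \(Q_t\).

\begin{lemma}[One martingale]\label{lem:martingale}
Let \(0\le s<T\). Suppose that \eqref{eq:step} holds for \(s<t\le T\), with
random variables \(Q_t\) that are determined by the end of round \(t\) and do
not depend on \(x\). Suppose that \(0\le Q_t\le b\) and
\(\sum_{t=s+1}^T\E_tQ_t\le m\) for constants \(b,m\). Then with probability at
least \(1-\delta\) all \(x\in P\) satisfy
\begin{multline}\label{eq:master}
  \sum_{t=s+1}^TL_t\tp(x_t-x)\le\Phi_{s+1}(x)+\frac{\KL(a+x,w_1)}{\eta_T}+m
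  +\Bigl(\frac34(1+\kappa)+B_1\sqrt{\frac{3\Lambda}\lambda}\Bigr)T^{2/3}\\
  +O\Bigl(\kappa\sqrt T+\frac{BB_1}\lambda T^{1/3}+b+\sqrt{bm}\Bigr)\Lambda.
\end{multline}
\end{lemma}
\begin{proof}
For \(v\in\R^n\) put
\[
  W_t(v)\coloneqq\ell_t+\hat L_t\tp v-\hat L_t\tp\hat x_t+Q_t,\qquad
  X_t(v)\coloneqq W_t(v)-\E_tW_t(v).
\]
Inequality~\eqref{eq:step} says that
\(\ell_t\le\Phi_t(x)-\Phi_{t+1}(x)+\gamma_t+W_t(x)\). By Lemma~\ref{lem:basic},
\(\E_tW_t(x)\le L_t\tp x+\kappa\gamma_t+\E_tQ_t\). Hence
\begin{equation}\label{eq:round}
  L_t\tp(x_t-x)\le
  \underbrace{\Phi_t(x)-\Phi_{t+1}(x)}_{\text{telescopes}}
  +\underbrace{(1+\kappa)\gamma_t+\E_tQ_t}_{\text{drift}}+X_t(x).
\end{equation}
The sum \(\sum_tX_t(x)\) is affine in \(x\), and \(P\) lies in the convex hull
of the \(2n\) points \(\pm B_1e_i\). So it suffices to bound the sum at each
such point \(v\). Lemma~\ref{lem:basic} and the triangle inequality give
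\[
  |W_t(v)|\le1+\frac{2BB_1}{\gamma_T\lambda}+b,\qquad
  \rms_t(X_t(v))\le\rms_t(W_t(v))
  \le1+\frac{B_1}{\sqrt{\gamma_t\lambda}}+\kappa+\sqrt{b\,\E_tQ_t}.
\]
By the triangle inequality in \(\R^{T-s}\) and \eqref{eq:sums},
\[
  \Bigl(\sum_{t=s+1}^T\E_tX_t(v)^2\Bigr)^{1/2}
  \le B_1\sqrt{\frac3{2\lambda}}\,T^{2/3}+\frac{B_1}{\sqrt\lambda}
  +(1+\kappa)\sqrt T+\sqrt{bm}\eqqcolon\sqrt V.
\]
Note that \(1\le B_1/\sqrt\lambda\le BB_1/\lambda\) by \eqref{eq:rho}.
Freedman's inequality (Theorem~\ref{thm:Freedman}) therefore shows that
\[
  \sum_{t=s+1}^TX_t(v)\le\sqrt{2V\Lambda}
  +O\Bigl(\frac{BB_1}\lambda T^{1/3}+b\Bigr)\Lambda
\]
at all \(2n\) points, except with probability \(2ne^{-\Lambda}=\delta\). Summing
\eqref{eq:round} and using \eqref{eq:sums} proves the claim.
\end{proof}

It remains to substitute. By Lemma~\ref{lem:step} and \eqref{eq:Q}, we may apply
Lemma~\ref{lem:martingale} whenever \(\tau<T\), with
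\begin{equation}\label{eq:choice}
  s=\tau,\qquad b=\sigma\rho,\qquad m=\tfrac34(e-2)\sigma T^{2/3}.
\end{equation}

\paragraph{The explicit bound.}
Suppose that \(\tau=0\); the case \(\tau>0\) is in Section~\ref{sec:early}. We
have \(\Phi_1=0\) and \(1/\eta_T=4T^{2/3}/\min\{1,2\lambda T^{1/3}\}\). Each of
\(\kappa\), \(BB_1/\lambda\), \(b\) and \(m/T\) is \(O(M)\), so the last term of
\eqref{eq:master} is \(O(M\sqrt T)\Lambda\). Since
\(1+\kappa\le3+B\varepsilon/\lambda\), the bound \eqref{eq:main} follows once we
check that
\[
  B_1\sqrt{3/\lambda}\,\Bigl(\sqrt{\ln(2n/\delta)}-\sqrt{\ln((n+2)/\delta)}\Bigr)
  \le\tfrac34(\rho-1).
\]
For \(n\le2\) the left side is at most \(0\). For \(n\ge3\), by \eqref{eq:rho},
it is at most \(\rho\sqrt3\ln2/(2\sqrt{\ln5})<\rho/2\), and
\(\rho/2\le\frac34(\rho-1)\) because \(\rho\ge3\).

\paragraph{Part (i).}
For \(z,w\in a+P\) we have
\[
  \KL(z,w)\le\KL(z,w)+\KL(w,z)=(z-w)\tp\ln\frac zw
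  \le\sum_i|z_i-w_i|\ln\Bigl(1+\frac{|z_i-w_i|}\alpha\Bigr).
\]
As \(\ln(1+\xi)\le\min\{\xi,\sqrt\xi\}\) for \(\xi\ge0\), this is at most
\(D\coloneqq\min\{4B^2/\alpha,\ 2B_1\sqrt{2B/\alpha}\}\).

Put \(H\coloneqq\sigma+(B+\varepsilon)^2/\lambda\) and
\(K\coloneqq B^2/\alpha+H\Lambda\), so that \(H\le2K\). We show that
\(R_T(x)\le O(K)T^{2/3}\). Since \(R_T(x)\le2T\), we may assume
\(K\le T^{1/3}\). The early rounds contribute at most
\(2\min\{\tau,T\}\le2\tau^{1/3}T^{2/3}\le(B/\lambda)T^{2/3}\le HT^{2/3}\).

To the remaining rounds, if any, apply \eqref{eq:master} with
\eqref{eq:choice}. By \eqref{eq:rho}, the numbers \(\kappa\),
\(B_1/\sqrt\lambda\) and \(m/T^{2/3}\) are \(O(H)\), while \(b\) and
\(BB_1/\lambda\) are at most \(H^2\le2HT^{1/3}\). So all terms after the first
two are \(O(H\Lambda)T^{2/3}\). The first two add up to at most
\[
  2D/\eta_T\le8DT^{2/3}+4(D/\lambda)T^{1/3}.
\]
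Here \(D\le4K\). From \(\lambda\le B^2\) we get
\(B/\alpha\le(B^2/\alpha)(B/\lambda)\le KH\), and hence
\(D/\lambda\le2H\sqrt{2KH}\le8K^2\le8KT^{1/3}\). This proves~(i).

Part~(ii) involves no probability and is proved in Appendix~\ref{sec:FW}.

\section{The early rounds}
\label{sec:early}

We now prove \eqref{eq:main} for \(\tau>0\), in which case \(B>1\). It is enough
to enlarge \(Q_t\).

\begin{lemma}\label{lem:large}
If the projection in round \(t\) is Pythagorean, then \eqref{eq:step} holds with
\(Q_t+2B\eta_t\norm{\hat L_t}_2^2\) in place of \(Q_t\).
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:step} we may assume \(\eta_t\norm{\hat L_t}_2>1\). Let
\(z=a+x\). The function \(G(y)\coloneqq\KL(z,y)-\KL(w_{t+1},y)\) is at most
\(\KL(z,y)\), and equals a constant minus \((z-w_{t+1})\tp\ln y\). Thus
\eqref{eq:pyth} gives
\[
  \KL(z,w_{t+1})-\gamma_t\eta_{t+1}\le G(y_{t+1})
  \le(1-r)\KL(z,w_1)+r\KL(z,w_t)+\eta_{t+1}\hat L_t\tp(z-w_{t+1}).
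\]
This rearranges to
\(\Phi_{t+1}(x)-\Phi_t(x)\le\gamma_t+\hat L_t\tp(x-\hat x_{t+1})\). Finally,
\(\hat L_t\tp(\hat x_t-\hat x_{t+1})\le2B\norm{\hat L_t}_2
\le2B\eta_t\norm{\hat L_t}_2^2\).
\end{proof}

Make this replacement in the early rounds. By Lemma~\ref{lem:basic}, the added
term is at most \(2B^3/\lambda^2\le2\sigma\rho\), and its conditional
expectations sum to at most
\[
  \frac{2nB}\lambda\sum_{t=1}^\tau\gamma_t\le\frac{nB^3}{\lambda^3}
  \le\frac{B^6}{\lambda^4}\le(\sigma\rho)^2\le M^2.
\]
We may assume \(M\le\sqrt T\), as otherwise \eqref{eq:main} follows from
\(R_T(x)\le2T\). So Lemma~\ref{lem:martingale} applies with \(s=0\),
\(b=3\sigma\rho\) and \(m=\frac34(e-2)\sigma T^{2/3}+M\sqrt T\). The extra
\(M\sqrt T\) goes into the last term of \eqref{eq:main}, and the derivation in
Section~\ref{sec:proof} is otherwise unchanged. This completes the proof of
\eqref{eq:main}.

The assumption on early rounds cannot be dropped. When \(y_{t+1}\) is very far
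from \(a+P\), Line~\ref{line:proj} hardly restricts \(w_{t+1}\).

\begin{proposition}\label{prop:counter}
If the projections are only required to satisfy Line~\ref{line:proj}, then no
absolute constant in the \(O\)-term makes \eqref{eq:main} valid, even for
\(n=1\) and constant losses.
\end{proposition}
\begin{proof}
For a large integer \(B\) take
\[
  A=\{0,B\},\quad\mu(B)=B^{-2},\quad\lambda=\varepsilon=1,\quad
  a=e^{-B^{14}},\quad\hat x_1=1/B,\quad L_t=-1/B,
\]
with \(T=B^9\) and \(\delta=B^{-3}\). Let \(p_t\) have mean exactly
\(\hat x_t\). At \(x=B\) the right side of \eqref{eq:main} is
\(O(B^2T^{2/3}+B^3\sqrt T\ln B)=O(B^8)\), while \(R_T(B)\) is the number of
rounds with \(x_t=0\).

We have \(q_1=\mu\) and \(C_1=1\). Condition on the event \(x_1=B\), which has
probability \(B^{-2}\). Then \(\hat L_1=-B\) and
\(y_2=w_1e^{\eta_2B}\ge e^{B/7}/B\). For large \(B\), all \(z\in[a,a+B]\)
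satisfy \(\KL(z,y_2)\ge y_2/2\) and \(\KL(z,a)=O(B^{15})\). So
Line~\ref{line:proj} permits \(w_2=a\). Make this choice, and project exactly
from then on.

Since \(\hat L_t\le0\), we have \(y_{t+1}\ge a\), and so \(w_{t+1}\le y_{t+1}\).
The numbers \(\theta_t\coloneqq\eta_t^{-1}\ln(w_t/w_1)\) therefore satisfy
\[
  \theta_2\le-B^{14},\qquad
  \theta_{t+1}\le\theta_t-\hat L_t\le\theta_t+2Bt^{1/3}.
\]
Hence \(\theta_t\le-B^{14}+2B^{13}<0\) for \(2\le t\le T\). In these rounds
\(\hat x_t<1/B\), so \(q_t(B)\le B^{-2}\). By Markov's inequality, with
conditional probability at least \(1/2\), the action \(B\) is played in at most
\(2T/B^2\) of them. Thus \(R_T(B)\ge B^9/2\) with probability at least
\(B^{-2}/2>\delta\).
\end{proof}

\section{Concluding remarks}

The proof shows where the exponent \(2/3\) comes from. The drift in
\eqref{eq:round} sums to order \(\sum_t\gamma_t\), and our bound on the standard
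deviation of the martingale has order \((\sum_t1/\gamma_t)^{1/2}\). These
balance at \(\gamma_t\asymp t^{-1/3}\). Only the summand \(\hat L_t\tp v\) of
\(W_t(v)\) contributes fluctuations of this order, which is why the other
summands need no tail bounds of their own.

\appendix

\section{The concentration inequality}

We use the following form of the inequality of \citet{Freedman}, and include the
usual proof.

\begin{theorem}\label{thm:Freedman}
Let \((X_t)\) be a finite martingale difference sequence with \(X_t\le c\) and
\(\sum_t\E_tX_t^2\le V\) almost surely, for constants \(c,V>0\). For every
\(\Lambda>0\), we have \(\sum_tX_t\le\sqrt{2V\Lambda}+c\Lambda\) with
probability at least \(1-e^{-\Lambda}\).
\end{theorem}
\begin{proof}
Let \(0<\theta<1/c\) and \(\psi\coloneqq\theta^2/(2(1-\theta c))\). Taylor's
formula and \(e^{\theta c}\le1/(1-\theta c)\) give
\(e^{\theta X_t}\le1+\theta X_t+\psi X_t^2\). Hence
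\(\E_te^{\theta X_t}\le\exp(\psi\E_tX_t^2)\), and
\(\exp\sum_t(\theta X_t-\psi\E_tX_t^2)\) has expectation at most \(1\). By
Markov's inequality, \(\sum_tX_t\le(\Lambda+\psi V)/\theta\) with probability at
least \(1-e^{-\Lambda}\). Take \(1/\theta=c+\sqrt{V/(2\Lambda)}\).
\end{proof}

\section{Projection and linear decomposition}
\label{sec:FW}

Let \(f\) be a function on a polytope of diameter at most \(d\), with
\(0\preceq\nabla^2f\preceq(C/d^2)I\). From any starting point \(u_0\) in the
polytope, the Frank--Wolfe method picks a vertex \(v_k\) minimizing
\(\nabla f(u_k)\tp v\) and sets \(u_{k+1}=u_k+\frac2{k+2}(v_k-u_k)\). Each step
costs one oracle call. For \(k\ge1\), the point \(u_k\) is an explicit convex
combination of vertices. The following estimates are standard
\citep{Jaggi,LJ}.

\begin{proposition}\label{prop:FW}
Let \(h_k\coloneqq f(u_k)-\min f\) and
\(g_k\coloneqq\nabla f(u_k)\tp(u_k-v_k)\). For \(k\ge1\) we have
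\(h_k\le2C/(k+3)\) and \(g_k\le2C/\sqrt{k+3}\).
\end{proposition}
\begin{proof}
Convexity gives \(h_k\le g_k\). For \(0\le\theta\le1\), Taylor's formula gives
\[
  0\le f(u_k+\theta(v_k-u_k))-\min f\le h_k-\theta g_k+C\theta^2/2.
\]
With \(\theta=2/(k+2)\) we get
\(h_{k+1}\le\frac k{k+2}h_k+\frac{2C}{(k+2)^2}\). So \(h_1\le C/2\), and the
first bound follows by induction from
\(\frac k{(k+2)(k+3)}+\frac1{(k+2)^2}\le\frac1{k+4}\). Taking
\(\theta=2/\sqrt{k+3}\) then gives the second.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
For the projection, take \(f=\KL(\cdot,y_{t+1})\) on \(a+P\), with \(d\le2B\)
and \(C=d^2/\alpha\). Expanding the definition of \(\KL\) shows
\[
  \KL(z,u)+\KL(u,y_{t+1})-\KL(z,y_{t+1})=\nabla f(u)\tp(u-z).
\]
At the minimizer \(u\) of \(f\), the right side is nonpositive for all
\(z\in a+P\). So exact projections are Pythagorean, and this does not require
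\(\alpha\) or \(\beta\). At \(u=u_k\), the right side is at most \(g_k\). The
routine of \citet[Algorithm~4]{BP} with accuracy \(\xi=\gamma_t\eta_{t+1}\)
returns \(u_k\) for
\[
  k=\Bigl\lceil\frac{4d^4\beta}{\alpha^3\xi^2}\Bigr\rceil\ge\frac{4C^2}{\xi^2}.
\]
Then \(g_k\le\xi\), so its output satisfies \eqref{eq:pyth}, and hence
Line~\ref{line:proj}. The convex combination representing \(u_k\) provides
\(p_{t+1}\) with \(\varepsilon=0\). Since
\(\xi\ge\gamma_{t+1}^3\min\{1,\lambda\}\ge\min\{1,\lambda\}/(16t)\), summing
\(k\) over \(t\le T\) gives the first count.

For the second count, the method of \citet[Theorem~3.5]{MLVW} approximates any
point of \(P\) to within \(\xi\) in the \(\ell_2\)-norm by a convex combination
of vertices, using \(O(B^2/\xi^2)\) oracle calls. As in \citet{CP},
Proposition~\ref{prop:FW} gives the same guarantee directly, with
\(f(u)=\frac12\norm{u-\hat x_t}_2^2\) and \(C=4B^2\). For
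\(\xi=\gamma_t\varepsilon\), either method makes
\(O(B^2/\varepsilon^2)t^{2/3}\) calls in round \(t\), and
\(O(B^2/\varepsilon^2)T^{5/3}\) calls in total.
\end{proof}

\end{document}
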